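# A Short Convergence Proof for Multi-Criterion Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that plays an unknown stochastic game with vector rewards against an arbitrary opponent, and wants its average reward to converge to a target set. Mannor and Shimkin (2004) showed that this can be done by combining scalar learning algorithms, provided the set satisfies Blackwell's geometric condition. We give a short, self-contained proof. It covers both of their algorithms and the refinement with vanishing error, for closed target sets and rewards with bounded second moments. The idea is to subtract the accumulated learning error from the unnormalized distance to the target. What remains obeys Blackwell's inequality exactly, from the first step onward. One second moment estimate then gives almost sure convergence. No approachability theorem, martingale limit theorem or stochastic approximation lemma is used.

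## 1. Introduction

A controller with several long-term objectives can often express them as a target set in which its average reward vector should lie. Blackwell (1956) showed how to reach such a set in a repeated game: find the direction from the current average to the closest point of the set, and play well in the scalar game obtained by projecting the rewards on that direction. Shimkin and Shwartz (1993) carried this *steering* method over to stochastic games, treating each cycle between visits to a recurrent state as one stage.

The main result of Mannor and Shimkin (2004) is that steering still works when the projected games must be learned. Their Multiple Directions algorithm (MDRL) keeps one learner for each direction in a finite grid. Their Current Direction algorithm (CDRL) periodically restarts a single learner. Both approach the $\varepsilon$-expansion of the target (their Theorems 14 and 16), and a refinement of CDRL approaches the target itself (their Theorem 26).

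The original proofs take two separate routes. For MDRL, one waits until all active learners are accurate and then appeals, through a discretization result, to the theorem of Shimkin and Shwartz. For CDRL, a recursion for the distance is analyzed with a stochastic approximation lemma and a truncated supermartingale. A strong law and the Borel–Cantelli lemma then handle the times between restarts.

Other steering policies were studied by Milman (2006), Kamal (2010) and Kalathil et al. (2017). The simplest related argument that we know, and the closest to ours, is Theorem 6 of Misra et al. (2025). It bounds the limiting distance by the upper limit of the per-cycle steering errors. It is stated for bounded rewards, cycle lengths with bounded second moments, and convex targets, although convexity plays little part. The proof expands the target by a fixed margin and sums Blackwell's inequality for the unnormalized distance. This leaves three sums: a drift that stops growing at a random time, a noise term treated by martingale convergence and Kronecker's lemma, and a quadratic term treated by Borel–Cantelli. The margin is then varied over the rationals, and the times inside cycles are handled last.

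We prove the three theorems of Mannor and Shimkin by one argument that needs none of these limit arguments. It has two steps.

1. *Replace the fixed margin by the error actually accumulated.* Let $A_n$ be the total steering error allowed in the first $n$ steps, and put $Y_n=(n\,d(\hat m_n,T)-A_n)^+$, where $\hat m_n$ is the average reward and $T$ is the target. However badly the learners play, $Y_n$ satisfies Blackwell's inequality with no error term. There is therefore no random time to wait for, and we may simply take expectations.
2. *Group the cycles between consecutive perfect squares.* The maximum of $Y_n/n$ over the $q$-th group has second moment $O(q^{-2})$, which is summable. This one estimate gives almost sure convergence and also covers the times inside cycles.

The expansion of the squared distance is Blackwell's, and with a constant allowance $Y_n$ is the quantity used by Misra et al. The use of squares comes from the strong law of Rajchman (1932). It replaces the supermartingale in the standard proof for repeated games (Mertens et al., 2015; Perchet, 2014). Lehrer (2002) also passes from mean square to almost sure convergence, for infinite-dimensional payoffs. Steering errors in repeated games are considered by Perchet (2014, Proposition 1.7), and for convex targets they can be handled through online convex optimization (Abernethy et al., 2011; Shimkin, 2016). Our contribution is the running allowance and the short common proof that it permits.

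Section 2 sets up the model and Section 3 collects preliminaries. Section 4 contains the convergence argument, which Sections 5 and 6 apply to the algorithms. Section 7 concludes.

## 2. Stochastic Games with Vector Rewards

This section describes the game, the learner's goal and the associated scalar games.

### 2.1 The Model

The learner P1 and the adversary P2 play a game with finitely many states and actions. At time $n\ge0$ they observe the state $s_n$ and simultaneously choose actions. The state and the actions determine the law of the reward $m_n\in\mathbb R^k$ and of the next state. A *policy* maps histories to mixed actions. We write $\pi$ and $\sigma$ for policies of P1 and P2, and $\mathbb E^s_{\pi,\sigma}$ for expectation from the initial state $s$. All policies and selections are measurable.

Let $\mathcal F_n$ be generated by the history up to and including $s_n$. Rewards need only have finite second moments. Thus there are constants $M,R>0$ such that, under all policies,

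$$\|\mathbb E(m_n\mid\mathcal F_n)\|\le M,\qquad \mathbb E(w_n^2\mid\mathcal F_n)\le R^2,\qquad\text{where } w_n=1+\|m_n\|.$$

The average reward is $\hat m_n=\frac1n\sum_{t<n}m_t$, and $\hat m_0$ is an arbitrary fixed vector.

Fix a state $s^*$ and let $\tau=\min\{n>0:s_n=s^*\}$. A *cycle* is the play from one visit to $s^*$ until the next.

**Assumption 1 (Recurrence)** *There is a constant $B\ge1$ with $\mathbb E^s_{\pi,\sigma}\tau^2\le B^2$ for all $s,\pi,\sigma$.*

This assumption is in force throughout. It implies $\mathbb E^s_{\pi,\sigma}\tau\le B$.

### 2.2 The Learner's Objective

The target $T\subset\mathbb R^k$ is nonempty and closed. It need not be convex or bounded. For $\varepsilon\ge0$ let $T^\varepsilon=\{x:d(x,T)\le\varepsilon\}$, where $d$ is Euclidean distance. A policy of P1 *approaches* a set if the distance from $\hat m_n$ to the set tends to zero almost surely, for every initial state and every $\sigma$.

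Let $C_x$ be a closest point of $T$ to $x$. Put $u_x=(C_x-x)/\|C_x-x\|$ if $x\notin T$, and $u_x=0$ otherwise. The reward rate of a cycle is

$$\phi(\pi,\sigma)=\frac{\mathbb E^{s^*}_{\pi,\sigma}\sum_{t<\tau}m_t}{\mathbb E^{s^*}_{\pi,\sigma}\tau}.$$

The set $T$ satisfies *Blackwell's condition* if for each $x\notin T$ some policy $\pi(x)$ has

$$(\phi(\pi(x),\sigma)-C_x)\cdot u_x\ge0\qquad\text{for all }\sigma. \tag{1}$$

### 2.3 The Projected Games

For a unit vector $u$, the game $\Gamma(u)$ has the same dynamics and policies, and scalar rewards $m_n\cdot u$. Let

$$v(u)=\min_s\,\sup_\pi\,\inf_\sigma\,\liminf_{n\to\infty}\mathbb E^s_{\pi,\sigma}(\hat m_n\cdot u).$$

This is the value of $\Gamma(u)$, but we use only the displayed definition. Since $\|\mathbb E\hat m_n\|\le M$,

$$|v(u)|\le M,\qquad |v(u)-v(u')|\le M\|u-u'\|. \tag{2}$$

## 3. Preliminaries

We first verify two routine facts about cycles, and then state what is required of the scalar learners.

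### 3.1 Two Consequences of Recurrence

**Lemma 1**

*(i) For all $s,\pi,\sigma$, we have $\mathbb E^s_{\pi,\sigma}\big(\sum_{t<\tau}w_t\big)^2\le3R^2B^2$.*

*(ii) Blackwell's condition implies $v(u_x)\ge C_x\cdot u_x$ for every $x\notin T$.*

**Proof** (i) After any history, the expected sum of the $w_t$ until the next visit to $s^*$ is at most $RB$. Expand the square as $\sum_{t<\tau}w_t^2+2\sum_{t<\tau}w_t\sum_{t<t'<\tau}w_{t'}$ and condition the inner sum on $\mathcal F_{t+1}$. The expectation is at most $R^2B+2(RB)^2$.

(ii) Let P1 start $\pi(x)$ afresh at time $0$ and at every visit to $s^*$. Put $g_t=(m_t-C_x)\cdot u_x$. For $n\ge1$, let $\nu$ be the first visit to $s^*$ at or after time $n$. Then

$$\sum_{t<n}g_t=\sum_{t<\tau}g_t+\sum_{\tau\le t<\nu}g_t-\sum_{n\le t<\nu}g_t .$$

The middle sum consists of the cycles that start in $[1,n)$. By (1), each has nonnegative expected total given the history at its start. The other two ranges have expected length at most $B$. Hence $\mathbb E\sum_{t<n}g_t\ge-2B(M+\|C_x\|)$ for all $s$ and $\sigma$. Divide by $n$ and let $n\to\infty$. ∎

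### 3.2 Scalar Learning Algorithms

The following notions are those of Mannor and Shimkin (2004, Definitions 12 and 13).

**Definition 2** *A policy $\pi$ is $\delta$-optimal in expectation in $\Gamma(u)$, with horizon $N(\delta)$, if $\mathbb E^s_{\pi,\sigma}(\hat m_{N(\delta)}\cdot u)\ge v(u)-\delta$ for all $s$ and $\sigma$.*

For a play that starts at $s^*$, let $\pi^{(r)}$ and $\sigma^{(r)}$ be the continuations of $\pi$ and $\sigma$ after the first $r$ cycles.

**Definition 3** *A policy $\pi$ is asymptotically $\delta$-optimal in $\Gamma(u)$ if, for every $\sigma$, almost surely under $(\pi,\sigma)$,*

$$\liminf_{r\to\infty}\phi(\pi^{(r)},\sigma^{(r)})\cdot u\ge v(u)-\delta .$$

Mannor and Shimkin explain the second notion as an eventual guarantee against any policy that P2 might use in the next cycle. We require it only against the policy that P2 actually uses.

## 4. Steering with an Allowance

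This section contains the whole convergence argument. Fix the initial state and both policies. Let finite stopping times $0=\tau_1<\tau_2<\cdots$ divide time into *blocks* $I_i=\{\tau_i,\dots,\tau_{i+1}-1\}$, and write $\mathbb E_i$ for expectation given $\mathcal F_{\tau_i}$. We assume that block $i$ has size of order $i^\ell$. Precisely, for some constants $K\ge1$ and $\ell\ge0$,

$$|I_i|\ge i^\ell/K,\qquad \mathbb E_iW_i^2\le K^2i^{2\ell},\qquad\text{where }W_i=\sum_{t\in I_i}w_t. \tag{3}$$

The case $\ell=0$ suffices for both basic algorithms. Put

$$x_i=\hat m_{\tau_i},\qquad c_i=C_{x_i},\qquad u_i=u_{x_i},\qquad \phi_i=\frac{\mathbb E_i\sum_{t\in I_i}m_t}{\mathbb E_i|I_i|}.$$

Each step of block $i$ receives an $\mathcal F_{\tau_i}$-measurable *allowance* $e_i$, and $A_n$ denotes the total allowance of steps $0,\dots,n-1$. The allowances belong to the analysis only, so they may depend on the unknown model and on $\sigma$.

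**Proposition 4** *Let $\varepsilon\ge0$. Suppose that (3) holds, that $\varepsilon\le e_i\le K$, and that*

$$(\phi_i-c_i)\cdot u_i\ge-e_i\qquad\text{whenever } i\ge2\text{ and }x_i\notin T^\varepsilon. \tag{4}$$

*Then $d(\hat m_n,T)\le A_n/n+o(1)$ almost surely. In particular, if $e_i\to\varepsilon$ almost surely, then $d(\hat m_n,T^\varepsilon)\to0$ almost surely.*

**Proof** Define

$$D_n=n\,d(\hat m_n,T),\qquad Y_n=(D_n-A_n)^+,\qquad z_t=m_t-c_i+e_iu_i\quad(t\in I_i).$$

For $\tau_i\le n\le\tau_{i+1}$, the identity $\sum_{t<\tau_i}(m_t-c_i)=-D_{\tau_i}u_i$ gives

$$\sum_{t<n}(m_t-c_i)=\Big(\sum_{\tau_i\le t<n}z_t-Y_{\tau_i}u_i\Big)-\Big(\min\{D_{\tau_i},A_{\tau_i}\}+A_n-A_{\tau_i}\Big)u_i .$$

The left side has norm at least $D_n$, because $c_i\in T$. The last coefficient lies in $[0,A_n]$. By the triangle inequality,

$$Y_n\le\Big\|\sum_{\tau_i\le t<n}z_t-Y_{\tau_i}u_i\Big\|. \tag{5}$$

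Let $V_i=\sum_{t\in I_i}\|z_t\|$. We claim that $\mathbb EV_i^2=O(i^{2\ell})$. For $i\ge2$ we have $\|x_i\|\le\sum_{h<i}W_h/\tau_i$, which has $L^2$ norm at most $K^2$ by (3). Thus $\|c_i\|\le2\|x_i\|+d(0,T)$ is bounded in $L^2$. Since $V_i\le(K+\|c_i\|)W_i$, conditioning on $\mathcal F_{\tau_i}$ proves the claim.

Now square (5) at $n=\tau_{i+1}$:

$$\mathbb E_iY_{\tau_{i+1}}^2\le Y_{\tau_i}^2-2Y_{\tau_i}\big((\phi_i-c_i+e_iu_i)\cdot u_i\big)\,\mathbb E_i|I_i|+\mathbb E_iV_i^2 .$$

If $Y_{\tau_i}>0$, then $D_{\tau_i}>A_{\tau_i}\ge\varepsilon\tau_i$, so $u_i$ is a unit vector and (4) applies. The middle term can therefore always be dropped. Taking expectations and summing from $Y_0=0$, we obtain

$$\mathbb EY_{\tau_i}^2\le\sum_{h<i}\mathbb EV_h^2=O(i^{2\ell+1}).$$

Inequality (5) also shows that $Y$ rises by at most $V_i$ during block $i$. Hence, for $q\ge2$ and $\tau_{q^2}\le n\le\tau_{(q+1)^2}$,

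$$\frac{Y_n}{n}\le\frac{Y_{\tau_{q^2}}+V_{q^2}+\dots+V_{q^2+2q}}{\tau_{q^2}} .$$

The numerator has $L^2$ norm $O(q^{2\ell+1})$. By (3), the denominator is at least a positive constant times $q^{2\ell+2}$. The ratio thus has second moment $O(q^{-2})$. Summing over $q\ge p$ gives

$$\mathbb E\sup_{n\ge\tau_{p^2}}(Y_n/n)^2=O(1/p). \tag{6}$$

So $\limsup_n(Y_n/n)^2$ has expectation zero, and $Y_n/n\to0$ almost surely. This is the first assertion. The second follows because $e_i\to\varepsilon$ implies $A_n/n\to\varepsilon$. ∎

**Remark 5** *If the model is known, P1 can play $\pi(x_i)$ in each cycle that starts with $x_i\notin T$. Taking $e_i=\varepsilon=0$ then recovers the sufficient condition of Shimkin and Shwartz (1993) for finite games.*

## 5. The Multiple Directions Algorithm

We now apply Proposition 4 with cycles as blocks. The algorithm is recalled in Figure 1.

> **Input:** $T$, $\varepsilon>0$, $M$ and $s^*$.
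>
> 0. Choose unit vectors $u^1,\dots,u^J$ so that every unit vector is within $\varepsilon/(4M)$ of one of them. For each $j$, initialize a learner $\pi_j$ that is asymptotically $\varepsilon/2$-optimal in $\Gamma(u^j)$.
> 1. Play arbitrarily until the state is $s^*$.
> 2. At each time $n$ with $s_n=s^*$, play the next cycle arbitrarily if $\hat m_n\in T^\varepsilon$. Otherwise give the cycle to the learner $\pi_j$ whose direction $u^j$ is closest to $u_{\hat m_n}$. Each learner sees only its own cycles and is paused between them.

Figure 1: The MDRL algorithm.

**Theorem 6 (Mannor and Shimkin, 2004, Theorem 14)** *If Assumption 1 holds and $T$ satisfies Blackwell's condition, then MDRL approaches $T^\varepsilon$.*

**Proof** Fix the initial state and $\sigma$. Let $\tau_{i+1}$ be the first visit to $s^*$ after $\tau_i$. Lemma 1(i) gives (3) with $\ell=0$. If block $i$ is played by $\pi_j$, set

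$$e_i=\varepsilon/2+\max\{\varepsilon/2,\ v(u^j)-\phi_i\cdot u^j\}.$$

In all other blocks set $e_i=\varepsilon$. Since $\|\phi_i\|\le M$, we have $\varepsilon\le e_i\le\varepsilon+2M$. By (2), the function $u\mapsto v(u)-\phi_i\cdot u$ is $2M$-Lipschitz. In a block played by $\pi_j$, Lemma 1(ii) therefore yields

$$(c_i-\phi_i)\cdot u_i\le v(u_i)-\phi_i\cdot u_i\le v(u^j)-\phi_i\cdot u^j+\varepsilon/2\le e_i .$$

This is (4).

It remains to see that $e_i\to\varepsilon$. For this we check that pausing a learner preserves its guarantee. Fix $j$ and generate the play from two independent sequences of independent random seeds. Use the first in the steps played by $\pi_j$ and the second in all other steps. Condition on the second sequence. At each step of $\pi_j$, the full history is now a function of the history of that learner's own steps. So $\sigma$ acts on these steps as a policy $\sigma'$ in $\Gamma(u^j)$, which we extend arbitrarily if $\pi_j$ is never resumed.

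The cycles of $\pi_j$ thus form an initial segment of a play of $(\pi_j,\sigma')$, and their rates $\phi_i$ are the rates in Definition 3. Almost surely, either there are finitely many such cycles or $e_i\to\varepsilon$ along them. The same holds after averaging over the second sequence. As there are finitely many learners, $e_i\to\varepsilon$ almost surely, and Proposition 4 applies. ∎

**Remark 7** *The constant in (6) does not depend on $\sigma$ or on the quality of the learners. Their errors enter only through $A_n$, so it is enough that $A_n/n\to\varepsilon$.*

## 6. The Current Direction Algorithm

Here the blocks have deterministic lengths. Figure 2 describes both CDRL, where $\varepsilon_i=\varepsilon$, and its refinement, where $\varepsilon_i=1/i$.

> **Input:** $T$; precisions $\varepsilon_1,\varepsilon_2,\dots$; for each $i$ and each unit vector $u$, a learner that is $\varepsilon_i$-optimal in expectation in $\Gamma(u)$ with horizon $N(\varepsilon_i)$.
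>
> Put $\varepsilon=\lim_i\varepsilon_i$. For $i=1,2,\dots$, play a block of $N(\varepsilon_i)$ steps as follows.
>
> 1. If the current average $x_i$ lies in $T^\varepsilon$, play arbitrarily.
> 2. Otherwise run a fresh copy of the $\varepsilon_i$-optimal learner for $\Gamma(u_{x_i})$.

Figure 2: The CDRL algorithm and its refinement.

**Theorem 8 (Mannor and Shimkin, 2004, Theorems 16 and 26)** *Let Assumption 1 hold and let $T$ satisfy Blackwell's condition.*

*(i) If $\varepsilon_i=\varepsilon>0$ for all $i$, the algorithm approaches $T^\varepsilon$.*

*(ii) If $\varepsilon_i=1/i$ and $N(1/i)=\Theta(i^\ell)$ for some $\ell\ge0$, the algorithm approaches $T$.*

*In both cases $\mathbb E\sup_{t\ge n}d(\hat m_t,T^\varepsilon)^2\to0$ uniformly in $\sigma$, where $\varepsilon=0$ in (ii).*

The growth condition in (ii) is the polynomial dependence assumed by Mannor and Shimkin, whose proof takes $N(1/i)=Ci^\ell$.

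**Proof** Take $e_i=\varepsilon_i$. The Cauchy–Schwarz inequality gives $\mathbb E_iW_i^2\le R^2N(\varepsilon_i)^2$, so (3) holds, with $\ell=0$ in case (i). Given $\mathcal F_{\tau_i}$, a block with $x_i\notin T^\varepsilon$ is a fresh play of $\Gamma(u_i)$ against the continuation of $\sigma$. By Definition 2 and Lemma 1(ii),

$$\phi_i\cdot u_i\ge v(u_i)-\varepsilon_i\ge c_i\cdot u_i-e_i .$$

This is (4), and Proposition 4 proves (i) and (ii). Finally, $d(\hat m_n,T^\varepsilon)\le Y_n/n+(A_n/n-\varepsilon)$. Both $\tau_i$ and $A_n$ are deterministic, so uniformity follows from (6). ∎

## 7. Conclusion

The convergence of MDRL, CDRL and refined CDRL follows from one estimate: the distance to the target is asymptotically at most the average allowance. The three proofs differ only in their choice of blocks and allowances. We have treated prescribed target sets. The further results of Mannor and Shimkin on bandit-based policy mixing and on targets estimated during play are not reproved here.
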